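# Minimax online classification under perturbed inputs

Claude

*Autonomous unpublished manuscript*

## Abstract

Finite VC dimension does not make a class learnable online. It can be enough, however, against a smoothed benchmark, which credits a classifier only when its average over random input perturbations is correct by a margin. The optimal regret against this benchmark was unknown, even for Gaussian perturbations. We determine it for every non-atomic noise model with adversarial decision thresholds, up to universal constant factors in the regret and in the margin. For VC dimension $v$, the regret is $\sqrt{T\Gamma}$, where $\Gamma$ is the maximum information gain from $v$ observations of a Gaussian process indexed by the noise distributions. For Gaussian noise and the usual zero threshold, we obtain explicit matching bounds. They replace the ambient dimension in the best known guarantee by the capacity of the noise channel, and they show where the regret stops growing with $v$.

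## 1 Introduction

Online classification is the task of predicting adversarially chosen labels almost as well as the best member of a class $\mathcal H$. Its difficulty is measured by the Littlestone dimension (Littlestone, 1988; Ben-David et al., 2009), which is infinite even for thresholds on an interval. The hard sequences, however, rely on inputs being specified with unlimited precision.

Consider instead a device that is set to an operating point $x$ but runs at a random point $z\sim P_x$. A rule $h$ accepts or rejects each $z$, and the setting $x$ passes if the average of $h(z)$ is high enough. Randomised smoothing classifies in the same way (Cohen et al., 2019). Montasser, Shetty and Zhivotovskiy (2025) proposed competing with the best rule whose average is correct by a margin $\varepsilon$. For noise $N(0,\sigma^2I)$, inputs in the unit ball of $\mathbb R^d$ and VC dimension $v$, they proved regret
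$$O\Big(\sqrt{T\,v\,d\log\tfrac1{\sigma\varepsilon}}\Big).$$
Their lower bound concerns $d=1$. This left open whether the factor $d$ is needed and which property of the noise determines the regret.

We answer both questions. For arbitrary non-atomic noise, we characterise the regret by an information gain. For Gaussian noise on the ball, and $v$ up to an exponential of the channel capacity, the minimax regret is
$$\Theta\Big(\sqrt{T\,v\,\big[d\log\big(1+\tfrac1{d\sigma^2}\big)+\log\tfrac1\varepsilon\big]}\Big).\tag{1}$$
The bracket is at most $\sigma^{-2}+\log(1/\varepsilon)$ in every dimension. In fixed dimension, we find the optimal order for all $v$.

## 2 Related work

The closest work is Montasser et al. (2025). They note that the regret is governed by the Littlestone dimension of a partial concept class (Alon et al., 2021b), and they bound it by covering the input space at scale $\sigma\varepsilon$. We compute the worst case of this dimension over VC classes. Our result also corrects the range of their one-dimensional lower bound (Section 5.2).

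In smoothed online learning, the learner sees and labels the perturbed point itself (Haghtalab et al., 2024; Block and Polyanskiy, 2023; Blanchard et al., 2026). We use two ideas from that literature: covering the class under a dominating measure, and placing thresholds on disjoint sets. Domination alone can give dimension-free upper bounds, but it ignores the linear dependence among noise distributions, which a tight bound must capture.

Maximum information gain was introduced for bandits by Srinivas et al. (2010). We use its form for distribution-valued inputs, due to Oliveira et al. (2019). Log-determinant bounds are also known for online prediction with a Hilbert ball (Cesa-Bianchi et al., 2005; Kakade et al., 2005). In those works the kernel expresses an assumption on the target. Here it is derived from the noise, and the gain is also a lower bound.

## 3 Problem formulation

A *noise model* is a family $(P_x)_{x\in\mathcal X}$ of probability measures on a measurable space $\mathcal Z$. For bounded measurable $f$, write $\hat f(x)=\int f\,dP_x$. The learner knows the noise model, a margin $\varepsilon\in(0,1)$ and a class $\mathcal H$ of measurable maps $\mathcal Z\to\{\pm1\}$.

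In round $t$, an adversary shows an input $x_t$ and a threshold $s_t\in\mathbb R$. The learner makes a possibly random prediction and then sees $y_t\in\{\pm1\}$. Its regret is its expected number of mistakes minus
$$\mathrm{OPT}=\min_{h\in\mathcal H}\#\{t\le T:\ y_t(\hat h(x_t)-s_t)\le\varepsilon\}.$$
Let $R_T$ be the supremum of the minimax regret over classes of VC dimension at most $v\ge1$.

**Threshold assumptions:** A superscript $0$ means that all thresholds are zero. The benchmark of Montasser et al. corresponds to $R_T^0$ with $P_x=N(x,\sigma^2I)$.

**Noise assumptions:** The upper bounds need none. The general lower bound assumes that each $P_x$ is non-atomic.

Unless stated otherwise, $c$, $C$ and the constants in $\asymp$ are positive and universal.

## 4 The information gain of a noise model

We first define the complexity measure and then reduce regret to a combinatorial quantity that can be compared with it.

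### 4.1 A kernel on noise distributions

Let $\mu$ be a probability measure, and let $\psi$ assign a function $\psi_x\in L_2(\mu)$ to each input. Define
$$\gamma_v(\psi,\varepsilon)=\sup_{x_1,\dots,x_v}\log\det\Big(I+\frac{1}{v\varepsilon^2}\big[\langle\psi_{x_i},\psi_{x_j}\rangle_\mu\big]_{i,j\le v}\Big).$$
This is twice the maximum information gain from $v$ observations, with noise variance $v\varepsilon^2$, of a Gaussian process with kernel $\langle\psi_x,\psi_{x'}\rangle_\mu$. For a signed measure $g$, let $\|g\|=|g|(\mathcal Z)$. The *information gain of the noise model* is
$$\Gamma_v(\varepsilon)=\inf\Big\{\gamma_v(\psi,\varepsilon):\ \sup_x\|P_x-\psi_x\mu\|\le\varepsilon\Big\},$$
where the infimum is over both $\mu$ and $\psi$.

If $\|\psi_x\|_\mu^2\le M$ for all $x$ and the $\psi_x$ span at most $n\le\infty$ dimensions, concavity of the logarithm gives
$$\gamma_v(\psi,\varepsilon)\le m\log\Big(1+\frac{M}{m\varepsilon^2}\Big),\qquad m=\min\{v,n\}.\tag{2}$$

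### 4.2 From trees to regret

A complete binary tree with nodes $(x,s)$ is *$\varepsilon$-shattered* by a class $\mathcal F$ if each path, with signs $y_t$, has a witness $F\in\mathcal F$ satisfying $y_t(F(x_t)-s_t)>\varepsilon$ at all its nodes. The largest depth is the sequential fat-shattering dimension $\mathrm{fat}_\varepsilon(\mathcal F)$ (Rakhlin et al., 2015). Set
$$L_v(\varepsilon)=\sup_{\mathrm{vc}(\mathcal H)\le v}\mathrm{fat}_\varepsilon\{\hat h:h\in\mathcal H\}.$$
When $\mathrm{OPT}=0$, this is the optimal deterministic mistake bound, attained by Littlestone's standard optimal algorithm (SOA).

**Lemma 1.** *We have $R_T\asymp\sqrt{T\min\{T,L_v(\varepsilon)\}}$, and likewise for $R_T^0$ and $L_v^0$.*

*Proof sketch.* The known upper bound for partial classes has an extra logarithm (Alon et al., 2021b). We remove it by adapting the chaining argument for total classes (Alon et al., 2021a), stopping the chain once it overtakes the comparator. ∎

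## 5 Theoretical results

We treat arbitrary noise first and Gaussian noise second. Each proof sketch is completed in the appendix.

### 5.1 The regret under arbitrary noise

**Theorem 2 (Minimax regret).** *For every noise model with non-atomic $P_x$, every $v\ge1$ and every $\varepsilon\in(0,1)$,*
$$c\,\Gamma_v(4\varepsilon)\le L_v(\varepsilon)\le C\,\Gamma_v(\varepsilon/2).$$
*Consequently,*
$$c\sqrt{T\min\{T,\Gamma_v(4\varepsilon)\}}\le R_T\le C\sqrt{T\min\{T,\Gamma_v(\varepsilon/2)\}}.$$
*The upper bounds also hold in the presence of atoms.*

*Proof sketch.* For the upper bound, a mixture of Gaussian processes centred on a cover of $\mathcal H$ gives substantial probability to every path of a shattered tree. For the lower bound, a small $L_v$ limits the volume of the set of smoothed values at any $v$ inputs. This splits each $P_x$ into a part with small gain and a remainder. The remainders must be nearly dominated by one measure, since otherwise they would support a deeper tree. ∎

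The lower bound uses thresholds. Under Gaussian noise, one extra coordinate supplies them.

**Proposition 3.** *Under Gaussian noise, $L_v^0(\varepsilon/4)$ on $\mathcal X\times[-\sigma,\sigma]$ is at least $L_v(\varepsilon)$ on $\mathcal X$.*

*Proof.* Each node $(x,s)$ of a shattered tree has $|s|<1$. Choose $x'\in[-\sigma,\sigma]$ such that $\operatorname{sign}(z')$ has mean $-s/3$ under $N(x',\sigma^2)$. By Lyapunov's convexity theorem, some set $E\subset\mathbb R$ carries a quarter of the mass of each half-line under each of these finitely many laws. Let $h'(z,z')$ equal $h(z)$ for $z'\in E$ and $\operatorname{sign}(z')$ otherwise. The VC dimension is unchanged, and $\hat h'(x,x')=(\hat h(x)-s)/4$. ∎

### 5.2 The regret under Gaussian noise

Let $P_x=N(x,\sigma^2I)$ and $\ell=\log(1/\varepsilon)$. Write $\mathcal N(r)$ for the number of balls of radius $r\sigma$ needed to cover $\mathcal X\subset\mathbb R^d$, and set
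$$\kappa=\inf_{r>0}\{\log\mathcal N(r)+r^2\}.$$
Up to constants, this is the bound of Yang and Barron (1999) on the capacity of the channel $x\mapsto P_x$.

**Theorem 4 (Any dimension).** *For every bounded $\mathcal X$,*
$$L_v(\varepsilon)\le Cv\log\Big(1+\frac{e^\kappa}{v\varepsilon^2}\Big).$$
*If $\mathcal X$ is compact and convex with diameter at least $\sigma$, $\varepsilon\le c$ and $v\le e^{c\kappa}$, then*
$$L_v^0(\varepsilon)\asymp L_v(\varepsilon)\asymp v(\kappa+\ell).$$
*For the unit ball, $\kappa\asymp d\log(1+1/(d\sigma^2))$.*

*Proof sketch.* The upper bound follows from (2). For the lower bound, thresholds on the decoding regions of a channel code give $v\kappa$. Moving the decision boundary independently near $v$ codewords gives $v\ell$. ∎

Together with Lemma 1, this proves (1) for $T\ge v(\kappa+\ell)$. The next result removes the restriction on $v$ when the dimension is fixed.

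**Theorem 5 (Fixed dimension).** *Let $\mathcal X=[0,1]^d$, $\sigma\le1$ and $\varepsilon\le c_d$. Put*
$$n=\frac{\sqrt\ell}{\sigma}+\frac{\ell}{\log(2+\sigma^2\ell)},\qquad m=\min\{v,n^d\}.$$
*Then, with constants depending only on $d$,*
$$L_v^0(\varepsilon)\asymp L_v(\varepsilon)\asymp m\Big(\ell+\log\frac{n^d}{m}\Big).$$

*Proof sketch.* Local Hermite expansions give an embedding of rank $O(n^d)$. Band-limited interpolation shows that a constant fraction of these degrees of freedom can be used. ∎

For $d=\sigma=1$, the regret is therefore $O(\sqrt{T\ell^2/\log\ell})$, whatever the VC dimension. Theorem 8 of Montasser et al. (2025, arXiv version) states a lower bound that becomes $\Omega(\sqrt{T/\varepsilon})$ at $v\asymp1/\varepsilon$. It thus cannot hold throughout its stated range, although it agrees with Theorem 5 for bounded $v$.

## 6 Conclusion

The minimax regret of VC classes against a smoothed benchmark is determined by the information gain of the noise model. Under Gaussian noise, channel capacity takes the place of the ambient dimension. Our learners are not computationally efficient. We have also not evaluated the gain explicitly when the dimension grows and $v$ exceeds $e^{c\kappa}$. Both questions remain for future work.

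## A Appendix

The proofs use the following known results.

- **(F1)** A class of VC dimension at most $v$ has an $\alpha$-cover in $L_2(\mu)$ of size at most $(2/\alpha)^{Cv}$, for every probability measure $\mu$ and $0<\alpha\le1$ (Dudley, 1978).
- **(F2)** Let $\xi$ be a standard Gaussian vector, $A$ a matrix and $E$ a symmetric convex set. Then $\Pr(A(\xi+u)\in E)\ge e^{-|u|^2/2}\Pr(A\xi\in E)$. Also, $\Pr(A\xi+Y\in E)\le\Pr(A\xi\in E)$ for independent $Y$ (Anderson, 1955).
- **(F3)** A log-concave density $g$ on $\mathbb R$ has entropy at most $1-\log\|g\|_\infty$ (Bobkov and Madiman, 2011).
- **(F4)** Every finite-dimensional subspace of $L_1(\lambda)$ has a basis $(g_i)$ with $\int g_ig_j/G\,d\lambda=\delta_{ij}$, where $G=(\sum_i g_i^2)^{1/2}$ (Lewis, 1978).
- **(F5)** For $p_1,\dots,p_j\in L_1(\lambda)$, let $Z=\{(\int fp_i\,d\lambda)_{i\le j}:|f|\le1\}$ and $D_p(z)=\det[p_i(z_l)]_{i,l\le j}$. The zonoid volume formula (Vitale, 1991) and the Cauchy–Binet identity give, for a weight $w$,
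$$\operatorname{vol}Z=\frac{2^j}{j!}\int|D_p|\,d\lambda^j,\qquad \det\Big[\int\frac{p_ip_l}{w}d\lambda\Big]=\frac1{j!}\int\frac{D_p(z)^2}{\prod_lw(z_l)}\,d\lambda^j.$$

We also use a determinant bound. Suppose $V\succeq I$ differs from $I$ by finite rank and $\langle\phi_i,V^{-1}\phi_i\rangle\le b$ for $i\le m$. Replacing $I$ by $V$ and applying Hadamard's inequality gives
$$\log\det\Big(I+\sum_{i\le m}\phi_i\otimes\phi_i\Big)\le\log\det V+m\log(1+b).\tag{3}$$

**Block classes.** Take disjoint sets $A_{b,i}$, for $b\le k$ and $i\le2^m$, and a sign function $\tau$. For $\theta\in\{1,\dots,2^m\}^k$, let $h_\theta$ equal $\tau$ on $A_{b,i}$ if $i\le\theta_b$, equal $-\tau$ there otherwise, and equal $1$ outside these sets. Two points from one block cannot be shattered, so the VC dimension is at most $k$. Binary search with the questions "$i\le\theta_b$?" produces a complete tree of depth $km$.

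**Lemma 6 (Dithering).** *Let $\mathcal F$ be a finite subset of a $j$-dimensional affine space of measurable functions. Given finitely many non-atomic $P_i$ and $\zeta>0$, there is a class $\{h_f\}_{f\in\mathcal F}$ of VC dimension at most $j$ with $|\int(h_f-\operatorname{clip}f)\,dP_i|\le\zeta$ for all $i,f$. Here $\operatorname{clip}$ truncates to $[-1,1]$.*

*Proof.* Partition $\mathcal Z$ into finitely many cells on which each $\operatorname{clip}f$ varies by at most $\zeta/2$. By Lyapunov's theorem, split each cell into $J\ge4/\zeta$ parts of equal mass under every $P_i$. Put $u=-1+(2l-1)/J$ on part $l$, and let $h_f=\operatorname{sign}(f-u)$.

For $|a|\le1$, the average of $\operatorname{sign}(a-u)$ over the parts is within $2/J$ of $a$, which gives the approximation. The signs of a $j$-dimensional affine family have VC dimension at most $j$ (Wenocur and Dudley, 1981). ∎

**Lemma 7 (Sums).** $\mathrm{fat}_{2\varepsilon}(\mathcal F_1+\mathcal F_2)\le5\,(\mathrm{fat}_\varepsilon\mathcal F_1+\mathrm{fat}_\varepsilon\mathcal F_2)$.

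*Proof.* We may assume both classes are finite. For a non-empty finite class $V$ and an input $x$, consider the subclasses $\{F(x)>s+\varepsilon\}$ and $\{F(x)<s-\varepsilon\}$. The values of $s$ at which they retain the dimension of $V$ form two disjoint, non-empty open sets. Hence both have smaller dimension at some $s=m_V(x)$, where the empty class has dimension $-1$.

We use branching experts, as in Auer and Long (1999). Start with the pair $(\mathcal F_1,\mathcal F_2)$, of weight one. A pair $(V_1,V_2)$ votes $\operatorname{sign}(m_{V_1}(x)+m_{V_2}(x)-s)$, and we follow the weighted majority. After a mistake with label $y$, replace each wrong pair by two pairs, each with a quarter of its weight. The $i$-th restricts $V_i$ to $y(F(x)-m_{V_i}(x))>\varepsilon$ and is discarded if empty.

Each mistake multiplies the total weight by at most $3/4$. If $F_1+F_2$ always has margin greater than $2\varepsilon$, some pair containing $(F_1,F_2)$ survives. Its weight is at least $4^{-D}$, where $D$ is the sum of the two dimensions. Thus we make at most $5D$ mistakes, whereas a shattered tree forces as many mistakes as its depth. ∎

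### A.1 Proof of Lemma 1

Fix a class of dimension $L$, with free or zero thresholds. The lower bound is the argument of Ben-David et al. (2009). Descend $k=\min\{L,T\}$ levels of a shattered tree. Repeat each node at least $\lfloor T/k\rfloor$ times with random labels, and follow the majority label. The resulting regret is at least $c\sqrt{kT}$.

For the upper bound, assume $1\le L\le T/2$, as the other cases are immediate. Let $G(h)$ be the set of rounds where $h$ has margin greater than $\varepsilon$. Changing one label changes $\mathrm{OPT}$ by at most one. In backward induction, the learner can therefore equalise the two labels in every round (Cover, 1965). The minimax regret is thus the supremum over trees of
$$\mathbb E\max_h|G(h)|-T/2,$$
where the labels are independent uniform signs.

Let $\Pi$ draw $b\in\{0,1\}^T$ with independent Bernoulli$(L/T)$ entries. Expert $b$ predicts with SOA. When $b_t=1$, it feeds SOA the label opposite to its prediction. Otherwise it makes no update. If its version space is empty, it predicts $1$. Let $G(b)$ be its set of correct rounds.

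Fix the labels and let $G=G(h)$ for a best $h$. Let $\rho_0$ be the point mass at $b=0$. For $1\le j\le J=\lfloor\log_2(T/L)\rfloor$, define $\rho_j$ sequentially: if $t\in G$ and the expert errs, set $b_t=1$ with probability $2^jL/T$, and otherwise set $b_t=0$. Every update is a mistake consistent with $h$, so there are at most $L$ updates. Hence, for $0\le j\le J$,
$$\mathbb E_{\rho_j}|G\setminus G(b)|\le T2^{-j},\qquad \frac{d\rho_j}{d\Pi}\le2^{jL}(1-L/T)^{-T}\le2^{(j+2)L}.$$
With $a_j=\mathbb E_{\rho_j}|G(b)|$, it follows that
$$d_j:=\mathbb E_{\rho_j}|G\triangle G(b)|\le2T2^{-j}+a_j-|G|.$$

For fixed $b,b'$, the difference $|G(b)|-|G(b')|$ is a martingale in the labels. Its increments are symmetric, and its quadratic variation is $|G(b)\triangle G(b')|$. Set $\lambda_j=\sqrt{2^jL/T}\le1$. Then
$$W_j=\mathbb E_{\Pi\otimes\Pi}\exp\Big(\lambda_j(|G(b)|-|G(b')|)-\tfrac12\lambda_j^2|G(b)\triangle G(b')|\Big)$$
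has expectation at most one over the labels. Changing measure to $\rho_j\otimes\rho_{j-1}$ and applying Jensen's inequality gives
$$a_j-a_{j-1}\le\frac{\lambda_j}2(d_j+d_{j-1})+\frac{2(j+2)L+\log_+W_j}{\lambda_j}.$$

Sum up to the first $j^*$ with $a_{j^*}\ge|G|$, or up to $j^*=J$ if there is none. The overshoot $\Delta=a_{j^*}-|G|$ is at least $-2L$. It adds $\Delta$ to the left side and at most $\Delta_+/2$ to the right. Therefore
$$|G|-a_0\le2L+\sum_{j=1}^J\Big(3\lambda_jT2^{-j}+\frac{2(j+2)L+\log_+W_j}{\lambda_j}\Big).$$
Since $\mathbb Ea_0=T/2$ and $\mathbb E\log_+W_j\le1$, the regret is at most $2L+C\sqrt{LT}\sum_jj2^{-j/2}=O(\sqrt{LT})$. ∎

### A.2 Proof of Theorem 2: upper bound

If $\|P_x-\psi_x\mu\|\le\varepsilon/2$, then $|\hat h(x)-\langle\psi_x,h\rangle_\mu|\le\varepsilon/2$. It is thus enough to apply the next lemma at scale $\varepsilon/2$.

**Lemma 8.** *For any $\mu$, $\psi$ and class with $\mathrm{vc}(\mathcal H)\le v$,*
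$$\mathrm{fat}_\varepsilon\{x\mapsto\langle\psi_x,h\rangle_\mu:h\in\mathcal H\}\le C\gamma_v(\psi,\varepsilon).$$

*Proof.* Write $\gamma$ for the gain, and assume $0<\gamma<\infty$. Fix a shattered tree of depth $m$, and put $\phi_x=\psi_x/(\varepsilon\sqrt v)$.

Starting from $V=I$, repeat the following $v$ times: add $\phi_x\otimes\phi_x$ to $V$, for a node maximising $\langle\phi_x,V^{-1}\phi_x\rangle$. The increments of $\log\det V$ are non-increasing and sum to at most $\gamma$. At the end, every node therefore satisfies
$$\langle\phi_x,V^{-1}\phi_x\rangle\le b:=e^{\gamma/v}-1.$$
Put $\beta=1/(5b)$. By (3), the Gram matrix $K$ of the $\phi_x$ along any path satisfies $\log\det(I+\beta K)\le\gamma+m/5$.

Take an $\alpha$-cover of $\mathcal H$ of size $N$, and draw $h_0$ uniformly from it. Let $W(x)=\langle\psi_x,h_0\rangle+X(x)$, where $X$ is an independent centred Gaussian process with covariance $(\beta/v)\langle\psi_x,\psi_{x'}\rangle$. Along a path, $X$ has covariance $\varepsilon^2\beta K$.

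The density of $N(0,I+\beta K)$ is at least $\det(I+\beta K)^{-1/2}$ times that of $N(0,I)$. Hence Anderson's inequality gives
$$\Pr\big(\max_t|X(x_t)|\le\varepsilon\big)\ge0.68^m\det(I+\beta K)^{-1/2}.$$
By the shift inequality in (F2), $W$ stays within $\varepsilon$ of the path's witness with probability at least
$$N^{-1}e^{-\alpha^2v/(2\beta)}\,0.68^m\,e^{-\gamma/2-m/10}.$$
These events are disjoint for the $2^m$ paths. Since $\log1.36>0.3$,
$$m/5\le\log N+\tfrac52\alpha^2vb+\gamma/2.$$

If $\gamma\le v$, use the cover $\{0\}$ with $\alpha=1$, and note that $vb\le2\gamma$. If $\gamma>v$, use (F1) with $\alpha^2=e^{-\gamma/v}$. In both cases $m\le C\gamma$. ∎

### A.3 Proof of Theorem 2: lower bound

Assume $L=L_v(\varepsilon)<\infty$. The two constant classifiers show that $L\ge1$. Put $k=\min\{v,L\}$.

For a finite measure $w$, let $\|g\|_w^2=\int(dg/dw)^2dw$, taken as infinite unless $g\ll w$. This Hilbert norm decreases when $w$ increases. For a list $S$ of inputs, let $K_w(S)$ be the Gram matrix of their distributions in this norm. Define
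$$\Phi(S,w)=\log\det(I+\varepsilon^{-2}K_w(S))+w(\mathcal Z),\qquad\Phi(S)=\inf_w\Phi(S,w).$$

**Step 1: $\Phi(S)\le8L$ whenever $|S|\le k$.**

Take a sublist $S'$ of $j$ inputs with linearly independent densities $p=(p_1,\dots,p_j)$ relative to a finite measure $\lambda$. Let $Z$ be their zonoid from (F5).

Each interior point $u$ of $Z$ equals $\int\operatorname{clip}(\theta\cdot p)\,p\,d\lambda$ for some $\theta$. To see this, minimise $\int\Psi(\theta\cdot p)\,d\lambda-\theta\cdot u$, where $\Psi'=\operatorname{clip}$ and $\Psi(0)=0$. The objective is coercive, because $\Psi(a)\ge|a|-1/2$ and $\int|\theta\cdot p|\,d\lambda$ is the support function of $Z$. By Lemma 6, a tree of coordinate queries shattered by the interior of $Z$ has depth at most $L$.

Now consider a bounded open convex set in $\mathbb R^j$ of volume at least $(4e\varepsilon)^j$. By subadditivity of entropy and (F3), some coordinate of its uniform distribution has density at most $1/(4\varepsilon)$. Delete the points whose coordinate is within $\varepsilon$ of the median. Two open convex pieces remain, each with at least a quarter of the volume. Iterating builds a shattered tree, so
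$$\operatorname{vol}Z\le4^L(4e\varepsilon)^j.$$

Next we compare volume with a determinant, as in Ball (1991). Apply (F4) to the span of all the densities in $S$, and set $w=G\lambda$. Then $w(\mathcal Z)\le|S|$. Write $p=Mg'$, where the measures $g'_i\lambda$ are orthonormal for $\|\cdot\|_w$. We have $|g'|\le G$ pointwise, so Hadamard's inequality gives $|D_{g'}(z)|\le\prod_lG(z_l)$. By (F5),
$$\operatorname{vol}Z\ge|\det M|\,\frac{2^j}{j!}\int\frac{D_{g'}^2}{\prod_lG(z_l)}\,d\lambda^j=2^j\sqrt{\det K_w(S')}.$$
Summing the principal minors, we obtain $\det(I+\varepsilon^{-2}K_w(S))\le16^L(1+4e^2)^{|S|}$. Thus $\Phi(S)\le3L+5|S|\le8L$.

**Step 2: decomposing the noise distributions.**

Since $\Phi(\emptyset)=0$, Step 1 yields a list $S=(x_i)$, with $|S|<k$, such that
$$\Phi(S+x)\le\Phi(S)+8L/k\quad\text{for all }x.$$
Fix $w\ne0$ with $\Phi(S,w)\le\Phi(S)+1\le9L$. Given $x$, choose $w'$ with $\Phi(S+x,w')\le\Phi(S+x)+1$. Identify $w,w'$ with densities relative to a common measure, and let $D=\int(\sqrt w-\sqrt{w'})^2$.

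Expand the determinant in principal minors, and apply (F5) and Cauchy–Schwarz. This gives
$$\Phi(S,\sqrt{ww'})\le\tfrac12\big(\Phi(S,w)+\Phi(S,w')-D\big),$$
so $\Phi(S,w')\ge\Phi(S)-1+D$.

The Schur complement formula gives $\Phi(S+x,w')-\Phi(S,w')=\log(1+u)$, where
$$u=\min_a\Big\{|a|^2+\varepsilon^{-2}\Big\|P_x-\sum_ia_iP_{x_i}\Big\|_{w'}^2\Big\}.$$
Hence $u\le e^{8L/k+2-D}$.

Split the minimising residual into its restriction $t_x$ to $A=\{w'>4w\}$ and its restriction $r_x$ to the complement. On the complement, $\|r_x\|_w^2\le4\|r_x\|_{w'}^2$. Also $w'(A)\le4D$, so Cauchy–Schwarz gives $\|t_x\|^2\le4Du\varepsilon^2$. With $B=e^{6L/k}$, we conclude that
$$P_x=g_x+t_x,\qquad g_x=\sum_ia_i(x)P_{x_i}+r_x,$$
$$|a(x)|^2+\varepsilon^{-2}\|r_x\|_w^2\le B^2,\qquad\|t_x\|\le B\varepsilon.$$

**Step 3: the parts $g_x$ have gain $O(L)$.**

We use only the following three properties, for a universal constant $C_1$:
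$$w(\mathcal Z)\le10L,\quad\log\det(I+\varepsilon^{-2}K_w(S))\le9L,\quad|a(x)|^2+\varepsilon^{-2}\|r_x\|_w^2\le e^{C_1L/k}.\tag{4}$$
Let $V=I+\varepsilon^{-2}\sum_iP_{x_i}\otimes P_{x_i}$. By Cauchy–Schwarz, $\varepsilon^{-2}\langle g_x,q\rangle_w^2\le e^{C_1L/k}\langle q,Vq\rangle_w$ for all $q$. Equivalently, $\varepsilon^{-2}\langle g_x,V^{-1}g_x\rangle_w\le e^{C_1L/k}$.

Take $\mu=w/w(\mathcal Z)$ and $\psi_x=dg_x/d\mu$, so that $\langle\psi_x,\psi_{x'}\rangle_\mu=w(\mathcal Z)\langle g_x,g_{x'}\rangle_w$. By (3),
$$\gamma_v(\psi,\varepsilon)\le9L+v\log\Big(1+\frac{10L}ve^{C_1L/k}\Big)\le CL.\tag{5}$$
The last inequality uses $k=L$ when $L\le v$, and $k=v$ otherwise.

**Step 4: the remainders are nearly dominated.**

We claim that some measure $\nu$ satisfies
$$\nu(\mathcal Z)\le k\varepsilon M,\qquad\sup_x\|(|t_x|-\nu)_+\|\le4\varepsilon,\qquad M=e^{CL/k}.\tag{6}$$
The argument is a disjointification in the manner of Rosenthal (1970).

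Having chosen remainders $t_1,\dots,t_{i-1}$, put $\nu_i=2B\sum_{j<i}|t_j|$. If possible, choose a remainder $t_i$ and a set $A_i$ with $|t_i|(A_i)>\nu_i(A_i)+4\varepsilon$. Suppose this succeeds $n$ times.

For every $i$, we have $\sum_{j<i}|t_j|(A_i)\le\varepsilon/2$. Thus at least $n/2$ indices $j$ satisfy $|t_j|(\bigcup_{i>j}A_i)\le\varepsilon$. For these indices, the sets $A'_j=A_j\setminus\bigcup_{i>j}A_i$ are disjoint and $|t_j|(A'_j)>3\varepsilon$.

Keep each such index independently with probability $1/(2B)$. Delete a kept index $j$ if the other kept sets have total $|t_j|$-mass above $\varepsilon$. By Markov's inequality, this has conditional probability at most $1/2$. Some outcome therefore leaves at least $n/(8B)$ indices.

Suppose $n/(8B)\ge k2^m$. Form a block class on $k2^m$ surviving sets, with $\tau$ equal to the sign of $t_j$ on $A_j'$. The integral $\int h_\theta\,dt_j$ has three contributions:

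- a term independent of $\theta$, from outside the sets;
- the term $\pm|t_j|(A_j')$, whose sign answers the corresponding binary-search question;
- an error of size at most $\varepsilon$, from the other sets.

The functions $x\mapsto\int h_\theta\,dt_x$ therefore have $\mathrm{fat}_{2\varepsilon}\ge km$. On the other hand, $t_x=P_x-g_x$, so Lemmas 7 and 8 and inequality (5) bound this dimension by $CL$.

It follows that $m\le CL/k$, and the selection stops after $n\le ke^{CL/k}$ steps. The final measure $\nu_{n+1}$ has mass at most $2nB^2\varepsilon$, which proves (6).

**Step 5: the embedding.**

Let $t_x'$ have the sign of $t_x$ and variation $|t_x|\wedge\nu$. Then $\|P_x-g_x-t'_x\|\le4\varepsilon$. The measure $\bar w=w+\nu/(\varepsilon M)$ has mass at most $10L$, and
$$\|t'_x\|_{\bar w}^2\le\varepsilon M\|t_x\|\le MB\varepsilon^2.$$
Hence (4) holds for $\bar w$ and $r_x+t_x'$, with a larger universal constant. Step 3 gives an embedding of $g_x+t_x'$ with $\gamma_v(\psi,4\varepsilon)\le\gamma_v(\psi,\varepsilon)\le CL$. Thus $\Gamma_v(4\varepsilon)\le CL$. The regret bounds follow from Lemma 1. ∎

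### A.4 Proof of Theorem 4

Rescale so that $\sigma=1$. The following lemma provides trees with zero thresholds.

**Lemma 9.** *Let $\varepsilon\le c$ and $\Lambda=\varepsilon^{-1/10}$. Suppose $x_i+se_1\in\mathcal X$ for $i\le k$ and $|s|\le1/4$. Suppose also that functions $f_0,\dots,f_k$ satisfy*
$$|f_0|\le\Lambda,\qquad\sum_{j\ge1}|f_j|\le\Lambda,\qquad\hat f_j(x_i)=\delta_{ij}\ \ (0\le j\le k),\qquad|\partial_1\hat f_0(x_i)|\ge1.$$
*Then $L_k^0(\varepsilon)\ge ck\ell$.*

*Proof.* Put $\delta=\varepsilon^{3/4}$. For $\theta\in[-\delta,\delta]^k$, let $f_\theta=f_0/(2\Lambda)+\sum_j\theta_jf_j$, so that $|f_\theta|\le1$.

For any bounded $f$, the first two derivatives of $\hat f$ along $e_1$ are at most $\|f\|_\infty$ in absolute value. On the segment $x_i+se_1$ with $|s|\le4\Lambda\delta$, we therefore have $|\partial_1\hat f_0|\ge1/2$. So $\hat f_0/(2\Lambda)$ takes every value in $[-\delta,\delta]$ there. On the same segment, $\sum_j\theta_j\hat f_j$ is within $4\Lambda^2\delta^2\le\varepsilon$ of $\theta_i$.

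Thus, for each $i$ and $|a|\le\delta$, some input $x$ satisfies $|\hat f_\theta(x)-(\theta_i-a)|\le\varepsilon$ for all $\theta$. Binary search in each coordinate, on a grid of spacing $5\varepsilon$, gives a shattered tree of depth $k\lfloor\log_2(2\delta/(5\varepsilon))\rfloor$. Lemma 6 converts its witnesses into classifiers. ∎

**Upper bound.** Let $\mu$ be the average of $P_a$ over the centres $a$ of a minimal $r$-cover. Then $\|dP_x/d\mu\|_\mu^2\le\mathcal N(r)e^{r^2}$. Apply (2) and Theorem 2.

**Lower bound.** Let $D\ge\max\{1,\sqrt\kappa\}$ be the diameter, and choose coordinates with $[-D/2,D/2]e_1\subset\mathcal X$. Set $f_0(z)=e^{1/2}\sin z_1$, whose smoothing is the sine of the first coordinate.

If $\kappa$ is below a large universal constant, a small enough $c$ forces $v=1$. Lemma 9, with the single point $0$ and $f_1=1$, then suffices.

Otherwise put $r=\sqrt{\kappa/2}$. Since $\log\mathcal N(r)\ge\kappa/2$, the domain contains $N=\lceil e^{\kappa/200}\rceil$ points at mutual distance at least $r$. Halve each point, and move it along $e_1$ by at most $\pi/2$ so that its first coordinate lies in $\pi\mathbb Z$. By convexity, the resulting points $x_i$ have the room required by Lemma 9. They are $r/3$ apart, so their Voronoi cells $A_i$ satisfy
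$$P_{x_i}(A_i)\ge1-Ne^{-\kappa/144}\ge0.9.$$
A block class on these cells, with $\tau=1$, has margin at least $0.8$ at threshold zero. For $v\le e^{\kappa/400}$, it gives $L_v^0\ge v\lfloor\log_2(N/v)\rfloor\ge cv\kappa$.

Next, keep $v$ of the points and set $M_{il}=P_{x_i}(A_l)$. The absolute row sums of $I-M$ are at most $0.2$. The functions $f_j=\sum_l(M^{-1})_{lj}\mathbf 1_{A_l}$ therefore satisfy $\hat f_j(x_i)=\delta_{ij}$ and $\sum_j|f_j|\le1.25$. Lemma 9 gives $L_v^0\ge cv\ell$.

**The ball.** Let $R$ be the rescaled radius, $u=R^2/d$ and $\kappa'=d\log(1+u)$. Taking $r=R$ when $u\le1$, and $r=\sqrt d$ otherwise, gives $\kappa\le C\kappa'$. Conversely, if $r^2\le\kappa'$, the inequality $\log(1+u)\le u/\sqrt{1+u}$ gives $\log\mathcal N(r)\ge d\log(R/r)\ge\kappa'/4$. Hence $\kappa\ge\kappa'/4$. ∎

### A.5 Proof of Theorem 5

Rescale to unit noise on $[-R/2,R/2]^d$, where $R=1/\sigma$. Constants may now depend on $d$.

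**Upper bound.** Cover the cube by $J\asymp(R/r)^d$ balls of radius $r=\min\{R,\sqrt\ell\}$. Let $\mu$ be the average of $P_a$ over their centres, and assign each $x$ to a centre $a$ within distance $r$.

The degree-$j$ Hermite component of $dP_x/dP_a$ has squared $L_2(P_a)$ norm $|x-a|^{2j}/j!$. Keep the degrees below $p=\lceil C\ell/\log(2+\ell/r^2)\rceil$. The squared error is at most $2(er^2/p)^p\le\varepsilon^2/4$, so the error in total variation is at most $\varepsilon/2$.

The resulting embedding has rank at most $Jp^d\asymp n^d$, and its squared norms are at most $Je^{r^2}\le Cn^d/\varepsilon$. Now apply (2) and Theorem 2.

**The term $m\ell$.** Put $\beta=1/(10d)$. It suffices to find $q\ge cn$ nodes in $[-R/4,R/4]$ and univariate functions as in Lemma 9, with $\Lambda$ replaced by $e^{\beta\ell}$. Tensor products of the $f_j$, together with $f_0(z_1)$, then satisfy the lemma at any $\min\{v,q^d\}$ points of the product grid. There is one construction for each term of $n$. Both undo smoothing by multiplying frequency $\xi$ by $e^{\xi^2/2}$.

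*First term.* Fix a real Schwartz function $\chi$ with spectrum in $[-2,2]$ and $\chi(\pi j)=\delta_{j0}$. One example is $\sin(x)/x$ times a Schwartz function that has spectrum in $[-1,1]$ and value one at zero.

Let $\omega=\sqrt{\beta\ell}/2$, and let $f$ be the band-limited function with $\hat f(x)=\chi(\omega x)$. Two integrations by parts give $|f(z)|\le C\omega^2e^{2\omega^2}/(1+z^2)$. Take the nodes $a_j\in(\pi/\omega)\mathbb Z$ in the interval, and set
$$f_j=f(\cdot-a_j),\qquad f_0(z)=e^{\omega^2/2}\sin\omega z.$$
Then $\sum_j|f_j|\le C\omega^3e^{2\omega^2}\le e^{\beta\ell}$, and there are at least $cR\sqrt\ell$ nodes.

*Second term.* This matters only when $\rho=\ell/R^2\ge484/\beta$. Put $q=\lceil\beta\ell/(4\log\rho)\rceil\le\ell$ and $\lambda=\sqrt{\beta/\ell}$. Take $q$ nodes $a_i$ with spacing $R/(2q)$.

Let $U(x)=\prod_i\sin\lambda(x-a_i)$, and let $U_j$ omit the $j$-th factor. Since $\lambda R\le1$,
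$$|U_j(a_j)|\ge\Big(\frac{\lambda R}{4q}\Big)^{q-1}(j-1)!\,(q-j)!\ge\Big(\frac{\lambda R}{22}\Big)^q=:b\ge\rho^{-q}.$$
Choose $\hat f_j=U_j/U_j(a_j)$ and $\hat f_0=U/(\lambda b)$. These have the required values and derivatives.

Each product of sines has frequencies at most $q\lambda\le\sqrt{\beta\ell}$, and the absolute values of its Fourier coefficients sum to at most one. Hence both $|f_0|$ and $\sum_j|f_j|$ are at most
$$(q+1/\lambda)\,\rho^q\,e^{\beta\ell/2}\le e^{\beta\ell}$$
for large $\ell$. Lemma 9 now gives $L_v^0\ge cm\ell$.

**The remaining term.** Since $R\le n\le3R\ell$, we have $\log(n^d/m)\le\log_+(R^d/m)+C\ell$. If $R^d/m$ is bounded by a constant, we are done. Otherwise $m=v$. A grid of sufficiently large constant spacing has at least $cR^d$ points whose cells satisfy $P_{x_i}(A_i)\ge0.9$. A block class on these cells gives $L_v^0\ge cv\log(R^d/v)$. ∎
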